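# Optimal divergence bounds for approximately equal quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal N$ and $\mathcal M$ be finite-dimensional quantum channels such that $\frac12\|\mathcal N-\mathcal M\|_\diamond\le\epsilon$ and $\lambda\mathcal M-\mathcal N$ is completely positive. For classical channels and fixed $\lambda$, every Rényi divergence of finite order between them is $O(\epsilon)$. Marwah and Dupuis needed a quantum version of this fact for approximate entropy accumulation. They obtained $O(\epsilon^{1/(2\alpha+2)})$ at order $\alpha>1$ and left its improvement open. We show that, once the divergence is regularised, the classical bound fails even for qubit channels, and we find the optimal bound. For fixed $\alpha>1$ and $\lambda>1$, as $\epsilon\to0$, the supremum over all dimensions of the regularised sandwiched Rényi divergence is
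$$(1+o(1))\,\frac{\alpha+1}{\alpha-1}\,(\lambda-1)^{\frac{\alpha-1}{\alpha+1}}\,(c_*\epsilon)^{\frac2{\alpha+1}}\ \text{ nats},\qquad c_*=\max_{1<\nu<2}\frac{|\sin\pi\nu|}{\nu}=0.6824\ldots$$
For the divergence $D^\#_\alpha$ of Fawzi and Fawzi, the same formula holds with $1$ in place of $c_*$. For the regularised relative entropy, the supremum is $\Theta(\epsilon\log(\lambda/\epsilon))$ whenever $\lambda\ge2$ and $\epsilon\le\frac14$. For fixed register sizes, this lowers the loss per round in the argument of Marwah and Dupuis from order $\epsilon^{1/24}$ to order $\sqrt{\epsilon\log(1/\epsilon)}$. No channel bound valid for all $\epsilon$-close pairs takes that argument further.

## 1 Introduction

Suppose that a protocol has been analysed for a channel $\mathcal M$, but is run with $n$ uses of a channel $\mathcal N$ at diamond distance $\epsilon$. The probability of any event changes by at most $n\epsilon$, which says nothing once $n\gg1/\epsilon$. Divergences remain useful in this regime. By the chain rule of [FF21], every event $\Omega$ in every adaptive protocol satisfies
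$$\Pr\nolimits_{\mathcal N}[\Omega]\le\Big(e^{\,n\tilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)}\Pr\nolimits_{\mathcal M}[\Omega]\Big)^{\frac{\alpha-1}{\alpha}},\qquad\alpha>1,$$
where $\tilde D_\alpha^{\rm reg}$ is the regularised sandwiched Rényi divergence. Exponentially unlikely events therefore stay unlikely if this divergence is small enough.

Closeness alone does not even make the divergence finite, so one also assumes that $\lambda\mathcal M-\mathcal N$ is completely positive. We write $\mathcal P(\epsilon,\lambda)$ for the set of such pairs $(\mathcal N,\mathcal M)$ with $\frac12\|\mathcal N-\mathcal M\|_\diamond\le\epsilon$, in all finite dimensions. Mixing produces these pairs. If $\mathcal M'$ ranges over the channels $\epsilon$-close to $\mathcal N$, then the pairs $(\mathcal N,(1-\delta)\mathcal M'+\delta\mathcal N)$ are exactly the elements of $\mathcal P((1-\delta)\epsilon,1/\delta)$.

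Marwah and Dupuis [MD23] base their approximate entropy accumulation theorem on this construction. They control $\tilde D^{\rm reg}_\alpha$ through the larger divergence $D^\#_\alpha$ of [FF21]. Define
$$\Phi_\alpha(\epsilon,\lambda):=\sup_{\mathcal P(\epsilon,\lambda)}\tilde D_\alpha^{\rm reg}(\mathcal N\|\mathcal M),\qquad\Phi^\#_\alpha(\epsilon,\lambda):=\sup_{\mathcal P(\epsilon,\lambda)}D_\alpha^{\#}(\mathcal N\|\mathcal M).$$
Their Lemmas 5.3 and 5.4 give $\Phi_\alpha\le\Phi^\#_\alpha=O(\epsilon^{1/(2\alpha+2)})$ for fixed $\alpha>1$ and $\lambda$. In their Sec. 5.5 they single out the gap to the classical $O(\epsilon)$ as the weak point of their theorem. This paper determines how much of that gap is real.

For fixed $\alpha,\lambda>1$ and $\epsilon\to0$, we prove in Theorem 4.1 that
$$\Phi_\alpha\sim\frac{\alpha+1}{\alpha-1}(\lambda-1)^{\frac{\alpha-1}{\alpha+1}}(c_*\epsilon)^{\frac2{\alpha+1}},\qquad\Phi^\#_\alpha\sim\frac{\alpha+1}{\alpha-1}(\lambda-1)^{\frac{\alpha-1}{\alpha+1}}\epsilon^{\frac2{\alpha+1}}.$$
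So the exponent of [MD23] can be multiplied by four, and by no more. The constant $c_*=0.6824\ldots$ is the largest logarithmic capacity in a family of lenses in the complex plane, which encode the diamond norm constraint.

Applications let $\lambda$ grow as $\epsilon$ shrinks. Theorem 3.1 therefore determines both functions, up to factors depending only on $\alpha$, for all $\lambda\ge2$ and $\epsilon\le\frac14$. In the same range it gives $\Phi_1=\Theta(\epsilon\log(\lambda/\epsilon))$.

For $\lambda=2$, the worst-case orders are attained by a small qubit rotation and its Pauli twirl. For $1\le\alpha\le2$ the effect is due entirely to regularisation. For example, the relative entropy of this pair is $O(\epsilon^2\log\frac1\epsilon)$ for one use, but $\Theta(\epsilon\log\frac1\epsilon)$ per use in the limit of many uses.

Bounds of this kind are called reverse Pinsker inequalities. The classical ones are studied in [SV16], and their optimal form is in [Bin19]. For quantum states, bounds linear in the trace distance are known for the relative entropy and related divergences [Aud14, HT24], and for maximal $f$-divergences under an extra condition [LBR25]. A bound on the single-use relative entropy does not control its regularisation, because of non-additivity [FFRS20]. The additive geometric divergences do not help, since they need not vanish with $\epsilon$ [MD23, App. B] (see also [Jon26]). Recent work gives variational formulas for $\tilde D_\alpha^{\rm reg}$, continuity at $\alpha=1$ and algorithms [SS26, WY26, XF26]. These results concern a given pair of channels. We know of no published improvement on the worst-case bound of [MD23].

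## 2 Background and Notation

All spaces are finite-dimensional, and logarithms are natural from now on. For maps, $\mathcal N\le\mathcal M$ means that $\mathcal M-\mathcal N$ is completely positive. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms, and we suppress identity operators. For $\alpha>1$ we set
$$s:=\frac{\alpha-1}{\alpha},\qquad\kappa:=\frac{\alpha-1}{\alpha+1},\qquad\text{so that}\qquad1-\kappa=\frac2{\alpha+1},\quad\frac2s=1+\frac1\kappa.$$
For a state $\rho$ supported within the support of $\sigma\ge0$, we restrict to that support and define
$$\tilde D_\alpha(\rho\|\sigma):=\frac1s\ln\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\|_\alpha,\qquad D^\#_\alpha(\rho\|\sigma):=\frac{\ln Q^\#_\alpha(\rho\|\sigma)}{\alpha-1},$$
$$Q^\#_\alpha(\rho\|\sigma):=\min\{\operatorname{tr}\sigma K^\alpha:\ K\ge\sigma^{-1/2}\rho\,\sigma^{-1/2}\}.$$
We let $\tilde D_1=D$ be the relative entropy. The divergence $\tilde D_\alpha$ satisfies data processing, increases with $\alpha$ and decreases with $\sigma$ [Tom16].

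The divergence of two channels is the supremum of the divergence of their outputs, over common inputs with a reference register. Its regularisation is $\tilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M):=\lim_n\frac1n\tilde D_\alpha(\mathcal N^{\otimes n}\|\mathcal M^{\otimes n})$. We use the bound $\tilde D_\alpha^{\rm reg}(\mathcal N\|\mathcal M)\le D_\alpha^\#(\mathcal N\|\mathcal M)$ for $\alpha>1$ [FF21], and the chain rule [FFRS20, FF21]
$$\tilde D_\alpha(\mathcal N(\rho)\|\mathcal M(\sigma))-\tilde D_\alpha(\rho\|\sigma)\le\tilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M),\qquad\alpha\ge1.\tag{1}$$
The left-hand side does not depend on the normalisation of $\sigma$.

Finally, the Cauchy–Schwarz inequality gives the following relation between maps:
$$\Big(\sum_ic_iK_i\Big)(\cdot)\Big(\sum_ic_iK_i\Big)^\dagger\le\Big(\sum_i|c_i|^2\Big)\sum_iK_i(\cdot)K_i^\dagger.\tag{2}$$

## 3 Divergence bounds up to constant factors

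**Theorem 3.1.** *Let $\lambda\ge2$ and $0<\epsilon\le\frac14$.*

*(a) With $\beta=1+1/\ln(\lambda/\epsilon)$,*
$$\epsilon\ln\frac{\lambda-1}{e\epsilon}\le\Phi_1(\epsilon,\lambda)\le\Phi^\#_\beta(\epsilon,\lambda)\le\frac92\,\epsilon\ln\frac\lambda\epsilon.$$

*(b) For $\alpha>1$, both $\Phi_\alpha(\epsilon,\lambda)$ and $\Phi^\#_\alpha(\epsilon,\lambda)$ are within positive factors depending only on $\alpha$ of*
$$\ln\big(1+\epsilon\lambda^{\alpha-1}+\lambda^\kappa\epsilon^{1-\kappa}\big).$$

The term $\epsilon\lambda^{\alpha-1}$ is classical, and the last term comes from coherence. We first give the example responsible for it and then prove the upper bounds.

### 3.1 A rotation against dephasing

Let $\sin\theta=\epsilon$, $p=\epsilon^2/(\lambda-1)$, $J=|1\rangle\langle0|-|0\rangle\langle1|$ and $U=\cos\theta+J\sin\theta$. Define
$$\mathcal N(\rho)=U\rho U^\dagger,\qquad\mathcal M(\rho)=(1-p)\rho+pJ\rho J^\dagger.\tag{3}$$
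For $\lambda=2$, the channel $\mathcal M$ is the Pauli twirl of $\mathcal N$. As in the discrimination of unitaries [Aci01], repeated rotations add up in amplitude, whereas repeated dephasing adds up only in probability.

**Lemma 3.2.** *For $\lambda\ge2$ and $0<\epsilon\le\frac14$, the pair in Eq. 3 lies in $\mathcal P(\epsilon,\lambda)$, and $D^{\rm reg}(\mathcal N\|\mathcal M)\ge\epsilon\ln\frac{\lambda-1}{e\epsilon}$. If $\alpha>1$ and $v:=(\lambda-1)^\kappa\epsilon^{1-\kappa}$ lies in $[16\epsilon,1]$, then $\tilde D_\alpha^{\rm reg}(\mathcal N\|\mathcal M)\ge v/20$.*

*Proof.* Since $p\le\epsilon^2$, Eq. 2 gives $\mathcal N\le\big(\frac{1-\epsilon^2}{1-p}+\frac{\epsilon^2}p\big)\mathcal M\le\lambda\mathcal M$. In the eigenbasis of $J$, the map $\mathcal N-\mathcal M$ deletes the diagonal and multiplies the off-diagonal entries by $e^{\pm2i\theta}-1+2p$. These numbers have modulus
$$2\sqrt{(\epsilon^2-p)^2+\epsilon^2(1-\epsilon^2)}\le2\epsilon.$$
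The map equals this modulus times half the difference of two unitary channels, so its diamond norm is at most $2\epsilon$.

We apply Eq. 1 to a pure state $\psi$ and to $\sigma=\operatorname{diag}(1,t)$ with $0<t\le1$. Note that $\mathcal M(\sigma)\le\operatorname{diag}(1,t+p)\le(1+p/t)\sigma$.

For $\alpha=1$, take $t=p/\epsilon$ and $\psi=(\cos x,\sin x)$ with $x=\frac\pi4-\frac\theta2$. The rotation raises the weight on $|1\rangle$ from $\frac{1-\epsilon}2$ to $\frac{1+\epsilon}2$. Hence
$$D^{\rm reg}\ge\frac{1+\epsilon}2\ln\frac1{t(1+\epsilon)}-\frac{1-\epsilon}2\ln\frac1t\ge\epsilon\ln\frac1t-\epsilon.$$

For $\alpha>1$, take $r=8\epsilon/v\le\frac12$, $t=r^{2/s}$ and $\psi\propto(1,r)$. Then
$$\frac{\langle U\psi,\sigma^{-s}U\psi\rangle}{\langle\psi,\sigma^{-s}\psi\rangle}=\frac{(\cos\theta-\epsilon r)^2+(\cos\theta+\epsilon/r)^2}2\ge1+\epsilon\Big(\frac1r-r\Big)\cos\theta\ge1+\frac v{12}.$$
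Also $p(v/\epsilon)^{2/s}=v$, so $p/t\le v/64$. Therefore $\tilde D_\alpha^{\rm reg}\ge\frac1s\ln(1+\frac v{12})-\frac v{64}\ge\frac v{20}$. ∎

**Note.** For $1\le\alpha\le2$, a single use obeys the classical scaling. Indeed, the outputs $\rho,\sigma$ of any pair in $\mathcal P(\epsilon,\lambda)$ satisfy
$$e^{\tilde D_2(\rho\|\sigma)}=1+\operatorname{tr}[(\rho-\sigma)\sigma^{-1/2}\rho\sigma^{-1/2}]\le1+\lambda\epsilon.$$
For Eq. 3 with $\lambda=2$, the Choi states have relative entropy $h(\epsilon^2)$, where $h$ is the binary entropy. Any pure input can be prepared from the maximally entangled one, with probability $\frac12$, by measuring the reference. Data processing then gives $D(\mathcal N\|\mathcal M)\le2h(\epsilon^2)$, as stated in the introduction.

### 3.2 Upper bounds for the sharp divergence

The following estimates on off-diagonal blocks are used here and again in Sec. 4.

**Lemma 3.3.** *Let $\lambda\ge1$, $\eta>0$, $0\le X\le\lambda$, $Y=X-1$ and $\pm Y\le Z$. Let $P$ be the spectral projector of $Z$ for $[0,\eta]$, let $Q$ be a spectral projector of $Z$ orthogonal to $P$, and put $W=QYP$. Then*
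$$W^\dagger Z^{-1}W\le PZP,\qquad\|W\|^2\le\lambda-1+\lambda\eta,\qquad W+W^\dagger\le W^\dagger R^{-1}W+R$$
*for every $R>0$ on the range of $Q$. The inverses are taken on that range.*

*Proof.* We can write $Y=Z^{1/2}CZ^{1/2}$ with $\|C\|\le1$, which gives the first bound. From $X^2\le\lambda X$ we get $Y^2\le\lambda-1+(\lambda-2)Y\le\lambda-1+\lambda Z$. Since $W^\dagger W\le PY^2P$, the second bound follows. The third is the expansion of $(R^{-1/2}W-R^{1/2})^\dagger(R^{-1/2}W-R^{1/2})\ge0$. ∎

**Lemma 3.4.** *Let $\rho,\sigma$ be states with $\frac12\|\rho-\sigma\|_1\le\epsilon$ and $\rho\le\lambda\sigma$, where $\epsilon>0$. For $\alpha>1$ and $0<\eta\le1$, put $v=(\lambda-1+\lambda\eta)^\kappa\epsilon^{1-\kappa}$. Then*
$$Q^\#_\alpha(\rho\|\sigma)\le\big(1+v+2^{\alpha+1}\epsilon\big)^\alpha+\Big(v^{1/\alpha}+\big(4\epsilon\lambda^{\alpha-1}/\eta\big)^{1/\alpha}\Big)^\alpha.$$

*Proof.* Apply Lemma 3.3 to $X=\sigma^{-1/2}\rho\sigma^{-1/2}$ and $Z=\sigma^{-1/2}|\rho-\sigma|\sigma^{-1/2}$, with $Q=1-P$. Write $Z=Z_0\oplus Z_1$ accordingly, and set $w^2=\lambda-1+\lambda\eta$.

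Hansen's inequality [Han80] says that $C^\dagger A^{1/\alpha}C\le(C^\dagger AC)^{1/\alpha}$ for $A\ge0$ and $\|C\|\le1$. We use it with $C=W/w$, together with operator monotonicity of the power $1/\alpha$:
$$W^\dagger Z_1^{-1/\alpha}W\le w^{2s}(W^\dagger Z_1^{-1}W)^{1/\alpha}\le w^{2s}Z_0^{1/\alpha}.$$
The diagonal blocks of $X$ satisfy $PXP\le1+Z_0$ and
$$QXQ\le\lambda^s(QXQ)^{1/\alpha}\le\lambda^s(2Z_1/\eta)^{1/\alpha}.$$
Taking $R=\mu Z_1^{1/\alpha}$ in Lemma 3.3, we obtain for every $\mu>0$
$$X\le K:=\Big(1+Z_0+\mu^{-1}w^{2s}Z_0^{1/\alpha}\Big)\oplus\Big(\mu+\lambda^s(2/\eta)^{1/\alpha}\Big)Z_1^{1/\alpha}.$$

Since $\operatorname{tr}\sigma Z_0+\operatorname{tr}\sigma Z_1\le2\epsilon$, there are numbers $a_i\ge\operatorname{tr}\sigma Z_i$ with $a_0a_1=\epsilon^2$. Choose $\mu=(v/a_1)^{1/\alpha}$. Then $\mu^{-1}w^{2s}a_0^{1/\alpha}=v$, because $v^{\alpha+1}=w^{2(\alpha-1)}\epsilon^2$.

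The operator $K$ is a function of $Z$, so $\operatorname{tr}\sigma K^\alpha$ is an expectation over the spectral distribution of $Z$ in $\sigma$. On the first block, Minkowski's inequality and the bound $(1+z)^\alpha\le1+2^\alpha z$ for $0\le z\le1$ give the first term in the statement. The second block gives the second term. ∎

Near $\alpha=1$, it suffices to use the pinching argument of [MD23] with a much higher threshold.

**Lemma 3.5.** *Let $\rho,\sigma$ be as in Lemma 3.4, with $\Lambda:=\lambda/\epsilon\ge8$. Then $D^\#_\beta(\rho\|\sigma)\le\frac92\epsilon\ln\Lambda$ for $\beta=1+1/\ln\Lambda$.*

*Proof.* Let $X$ be as above and $Z_+=\sigma^{-1/2}(\rho-\sigma)_+\sigma^{-1/2}$. Then $X\le1+Z_+$ and $\operatorname{tr}\sigma Z_+\le\epsilon$. Let $\Pi$ be the spectral projector of $1+Z_+$ for $[1,\Lambda]$. Asymmetric pinching [MD23, Lemma 5.2] is the first inequality in
$$X\le(1+\epsilon)\Pi X\Pi+(1+\epsilon^{-1})\Pi^\perp X\Pi^\perp\le(1+\epsilon)\min(1+Z_+,\Lambda).$$
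By convexity and $\Lambda^\beta=e\Lambda$, for $z\ge0$ we have
$$\min(1+z,\Lambda)^\beta\le1+\frac{e\Lambda-1}{\Lambda-1}z\le1+3z.$$
Hence $\ln Q^\#_\beta\le(\beta+3)\epsilon\le\frac92\epsilon$. ∎

### 3.3 Proof of Theorem 3.1

The outputs of a pair in $\mathcal P(\epsilon,\lambda)$ on a common input satisfy the hypotheses of Lemmas 3.4 and 3.5. Part (a) follows from Lemmas 3.2 and 3.5.

For part (b), put $x=\epsilon\lambda^{\alpha-1}$ and $v=(\lambda-1)^\kappa\epsilon^{1-\kappa}$. The latter is within a factor $2$ of $\lambda^\kappa\epsilon^{1-\kappa}$. Lemma 3.4 with $\eta=1$ gives $Q_\alpha^\#\le(1+C_\alpha(x+v))^\alpha$ for a constant $C_\alpha$, which proves the upper bound.

For the lower bound, let $q=\epsilon/(\lambda-1)$. The channels preparing the distributions $(0,1-\lambda q,\lambda q)$ and $(\epsilon,1-\lambda q,q)$ form a pair in $\mathcal P(\epsilon,\lambda)$ (cf. [Bin19]). They give
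$$(\alpha-1)\Phi_\alpha\ge\ln\big(1+\epsilon(\lambda^{\alpha-1}-1)\big)\ge(1-2^{1-\alpha})\ln(1+x).$$
This suffices if $v<16\epsilon$, since then $v\le16x$. It also suffices if $v>1$, since then $v\le v^{\alpha+1}\le x$. In the remaining case we combine it with $\Phi_\alpha\ge v/20$ from Lemma 3.2. ∎

## 4 The leading constant

**Theorem 4.1.** *Fix $\alpha>1$ and $\lambda>1$, and let $c_*=\max_{1<\nu<2}|\sin\pi\nu|/\nu$. As $\epsilon\to0$,*
$$\Phi_\alpha(\epsilon,\lambda)=\frac{1+o(1)}\kappa(\lambda-1)^\kappa(c_*\epsilon)^{1-\kappa},\qquad\Phi^\#_\alpha(\epsilon,\lambda)=\frac{1+o(1)}\kappa(\lambda-1)^\kappa\epsilon^{1-\kappa}.$$

The upper bound on $\Phi_\alpha^\#$ follows from Lemma 3.4. For fixed $\eta$ that lemma gives $Q^\#_\alpha\le1+(\alpha+1+o(1))v$, and we then let $\eta\to0$. The matching lower bound is in Appendix A. The rest of this section concerns $\Phi_\alpha$, for which $D_\alpha^\#$ is too coarse.

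The idea is to replace the rotation in Eq. 3 by a Kraus operator $1+\theta T$ with $T$ normal. The Hermitian part of $T$ changes the trace, and repairing the trace uses up some diamond distance. This confines the spectrum of $T$ to a lens. The divergence that can be gained is governed by the conformal map onto the exterior of that lens.

### 4.1 An extremal problem for lenses

For $0\le u\le2$, define
$$L_u:=\{\tau\in\mathbb C:\ |\tau|^2+2u|\operatorname{Re}\tau|+u^2\le2u\}.$$
This is the intersection of the discs of radius $\sqrt{2u}$ centred at $\pm u$, and it lies in the closed unit disc. The set $\mathcal K:=\{(\tau,u):0\le u\le2,\ \tau\in L_u\}$ is compact and convex. The following two dual statements are proved in Appendix B.

**Lemma 4.2.** *(a) For $0<c<c_*$, there are $u\in(0,2)$ and a Laurent polynomial $g(\zeta)=c\zeta^{-1}+\sum_{k=0}^dg_k\zeta^k$ which maps the unit circle into $L_u$.*

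*(b) For $c>c_*$, there are polynomials $f_1,f_2,f_3$ vanishing at $0$, with $f_1'(0)=1$, such that*
$$\operatorname{Re}\big(f_1(\zeta)\tau+f_2(\zeta)u+f_3(\zeta)\big)\le c\qquad\text{for all }|\zeta|=1\text{ and }(\tau,u)\in\mathcal K.$$

### 4.2 Proof of the lower bound

Fix $0<c<c_*$ and an integer $m\ge2$, and take $u$ and $g$ from Lemma 4.2(a). Let $S|j\rangle=|j-1\rangle$ be the cyclic shift on a register $A$ of dimension $m+d+1$, and put $T=g(S)$. This operator is normal with spectrum in $L_u$, so
$$\|T\|\le1,\qquad u+T^\dagger T/u+2|\operatorname{Re}T|\le2.\tag{4}$$

**The channels.** For small $\theta>0$, let $p=\theta^2/(\lambda-1)$ and $C=3+3/(\lambda-1)$, and define
$$\mathcal N_0(\rho)=(1-C\theta)(1+\theta T)\rho(1+\theta T)^\dagger,\qquad\mathcal M_0(\rho)=(1-C\theta)(\rho+pT\rho T^\dagger).$$
Complete these maps to channels $\mathcal N,\mathcal M$ by sending the missing probability to one additional orthogonal flag state. The effects of the flag are
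$$E_{\mathcal N}=\theta(C-2\operatorname{Re}T)+O(\theta^2),\qquad E_{\mathcal M}=C\theta+O(\theta^2).$$
For small $\theta$ we have $0\le E_{\mathcal N}\le\lambda E_{\mathcal M}$, and Eq. 2 gives $\mathcal N_0\le\lambda\mathcal M_0$. Thus both maps are channels and $\mathcal N\le\lambda\mathcal M$.

For a unit vector $\psi$ on $A$ and a reference, the difference of the outputs is
$$\theta\big(T|\psi\rangle\langle\psi|+|\psi\rangle\langle\psi|T^\dagger\big)\oplus(-2\theta)\operatorname{tr}_A\big[(\operatorname{Re}T)|\psi\rangle\langle\psi|\big]+O(\theta^2).$$
Its trace norm is at most $2\theta\|T\psi\|+2\theta\langle\psi,|\operatorname{Re}T|\psi\rangle+O(\theta^2)$. Since $2\|T\psi\|\le u+\|T\psi\|^2/u$, Eq. 4 bounds this by $2\theta+O(\theta^2)$. Hence $(\mathcal N,\mathcal M)\in\mathcal P(\epsilon,\lambda)$ for some $\theta=\epsilon-O(\epsilon^2)$.

**The inputs.** Put $\omega=\big(\frac{\lambda-1}{c\theta}\big)^\kappa$ and $v=c\theta\omega=(\lambda-1)^\kappa(c\theta)^{1-\kappa}$. Then $\theta=o(v)$ and $pc^2\omega^{2/s}=v$. Let $P$ project onto the span of $|1\rangle,\dots,|m\rangle$, and set
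$$\sigma=\sum_{j=1}^m\omega^{-2j/s}|j\rangle\langle j|,\qquad\xi=\frac1{\sqrt m}\sum_{j=1}^m|j\rangle,\qquad\psi\propto\sigma^{s/2}\xi.$$
No shift occurring in $T$ wraps around into the range of $P$. So for $\gamma>0$,
$$\sigma^{-\gamma/2}PTP\sigma^{\gamma/2}=P\,g(\omega^{-\gamma/s}S)\,P=c\,\omega^{\gamma/s}PS^{-1}P+O(1).$$
With $\gamma=1$ this gives
$$P\mathcal M(\sigma)P\le\big(1+p(c\omega^{1/s}+O(1))^2\big)\sigma=(1+v+o(v))\sigma.$$
With $\gamma=s$, taking the inner product with $\xi$ gives
$$\frac{\|\sigma^{-s/2}P(1+\theta T)\psi\|}{\|\sigma^{-s/2}\psi\|}\ge1+\Big(1-\frac1m\Big)v-O(\theta).$$

Now pinch both outputs with $P$ and $1-P$, and keep only the first block in the Schatten norm defining $\tilde D_\alpha$. Neither step increases the divergence. Eq. 1 then yields
$$\tilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)\ge\Big(\frac2s\Big(1-\frac1m\Big)-1-o(1)\Big)v.$$
Since $\frac2s-1=\frac1\kappa$, the lower bound follows by letting first $\epsilon\to0$, and then $m\to\infty$ and $c\uparrow c_*$. ∎

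### 4.3 Bounding the regularised divergence by interpolation

Let $(\mathcal N,\mathcal M)\in\mathcal P(\epsilon,\lambda)$, and let $V:A\to B\otimes E$ be a minimal Stinespring isometry of $\mathcal M$. By the Radon–Nikodym theorem for completely positive maps [Arv69], there is an operator $0\le X\le\lambda$ on $E$ such that $\mathcal N(\rho)=\operatorname{tr}_E[XV\rho V^\dagger]$. Put $Y=X-1$. Both maps preserve the trace, so $V^\dagger YV=0$.

The next lemma is a form of the semidefinite duality for the diamond norm [Wat09].

**Lemma 4.3.** *There is an operator $Z$ on $E$ with $\pm Y\le Z$ and $V^\dagger ZV\le2\epsilon$.*

*Proof.* For an input state $\rho$, let $\rho_E=\operatorname{tr}_BV\rho V^\dagger$. Apply $\mathcal N-\mathcal M$ to a purification of $\rho$. By the Schmidt decomposition, the result has trace norm $\|\rho_E^{1/2}Y\rho_E^{1/2}\|_1$, so this number is at most $2\epsilon$.

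For $\pi=\rho_E+\delta$ with $\delta>0$, the operator $\pi^{-1/2}|\pi^{1/2}Y\pi^{1/2}|\pi^{-1/2}$ dominates $\pm Y$. Letting $\delta\to0$ shows that $\inf_{Z\ge\pm Y}\operatorname{tr}\rho_EZ\le2\epsilon$. The minimax theorem now gives $\inf_{Z\ge\pm Y}\|V^\dagger ZV\|\le2\epsilon$. The infimum is attained because $Z\ge0$ and, by minimality, $\rho_E>0$ for the maximally mixed input. ∎

We next adapt Beigi's interpolation method [Bei13]. Schatten norm estimates on Stinespring operators are also used in [WY26].

**Lemma 4.4.** *Let $G(z)$ be an entire family of operators on $E$, bounded on the strip $0\le\operatorname{Re}z\le1$, with $G(s)^\dagger G(s)\ge X$. Suppose that $\|G(z)V\|\le C_0$ for $\operatorname{Re}z=0$ and $\|G(z)\|\le C_1$ for $\operatorname{Re}z=1$. Then*
$$\tilde D_\alpha^{\rm reg}(\mathcal N\|\mathcal M)\le\frac{\ln C_0^2}{\alpha-1}+\ln C_1^2.$$

*Proof.* The hypotheses pass to $n$-fold tensor powers with constants $C_0^n$ and $C_1^n$. It is therefore enough to treat one use and a pure input $\psi$ with a reference.

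Write $V\psi$ as a matrix $\Gamma$ whose columns are indexed by $E$. The outputs are $\sigma=\Gamma\Gamma^\dagger$ and $\rho\le\Gamma G(s)^T(\Gamma G(s)^T)^\dagger$. Let $F(z)=\sigma^{-z/2}\Gamma G(z)^T$. For $\operatorname{Re}z=0$ we have $\|F(z)\|_2\le C_0$. For $\operatorname{Re}z=1$ we have $\|F(z)\|\le C_1$, because $\sigma^{-1/2}\Gamma$ is a partial isometry. The three-lines theorem for Schatten norms [Bei13] gives $\|F(s)\|_{2\alpha}\le C_0^{1-s}C_1^s$. The claim follows from $\tilde D_\alpha(\rho\|\sigma)\le\frac2s\ln\|F(s)\|_{2\alpha}$. ∎

### 4.4 Proof of the upper bound

Fix $c>c_*$ and the polynomials of Lemma 4.2(b). All $O(\cdot)$ and $o(\cdot)$ terms below depend only on these, $\alpha$ and $\lambda$. In particular, they are uniform over the channels and their dimensions. Put
$$\omega=\Big(\frac{\lambda-1}{c\epsilon}\Big)^\kappa,\qquad v=c\epsilon\omega=(\lambda-1)\omega^{2-2/s},\qquad\ell=\ln\frac1\epsilon,\qquad\Lambda=\frac1{\epsilon\ell},\qquad t=\Lambda^\kappa.$$
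Then $t\to\infty$ and $\ell\sqrt{t\epsilon}\to0$, while $t\epsilon$, $\epsilon\ell$ and $v^2\ell^2$ are all $o(v)$.

Take $Z$ from Lemma 4.3. Let $P_0,P_1,P_2$ be its spectral projectors for $[0,1/t]$, $(1/t,\Lambda]$ and $(\Lambda,\infty)$, and write $Z=Z_0\oplus Z_1\oplus Z_2$. Define
$$W=P_2YP_0,\qquad H=W^\dagger Z_2^{-1}W,\qquad K_0=1+(1+t)Z_0,\qquad K_1=\lambda+Z_1/t.$$
By Lemma 3.3, $\|W\|^2\le\lambda-1+o(1)$, and hence $\|H\|=O(\epsilon\ell)$. The same lemma gives $P_1YP_0+P_0YP_1\le tZ_0\oplus Z_1/t$. Since $P_0XP_0\le1+Z_0$ and $(1-P_0)X(1-P_0)\le\lambda(1-P_0)$, we obtain
$$X\le(K_0\oplus K_1\oplus\lambda)+W+W^\dagger.\tag{5}$$

Write $\zeta=\omega^{-z/s}$, and set
$$F_1=\frac{f_1(\zeta)}{f_1(1/\omega)},\qquad F_j=\omega\big(f_j(\zeta)-f_j(1/\omega)\big)\quad(j=2,3).$$
Our analytic family is
$$G(z)=\begin{pmatrix}K_0^{\alpha(1-z)/2}&0&0\\0&K_1^{\alpha(1-z)/2}&0\\0&0&1\end{pmatrix}\begin{pmatrix}1+F_2H+\epsilon F_3&0&F_1K_0^{-1}W^\dagger\\0&1&0\\0&0&\sqrt\lambda\,\omega\zeta\end{pmatrix}.$$
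At $z=s$ we have $\zeta=1/\omega$, $F_1=1$ and $F_2=F_3=0$. Thus $G(s)^\dagger G(s)$ equals the right-hand side of Eq. 5 plus $WK_0^{-1}W^\dagger$, and it dominates $X$.

**The line $\operatorname{Re}z=1$.** Here the first factor of $G$ is unitary. Moreover $F_2,F_3=O(1)$, $|F_1|=(1+o(1))\omega^{1-1/s}$ and $|\omega\zeta|=o(1)$. The terms $F_2H+\epsilon F_3$ change the norm by $O(\epsilon\ell)$.

For an operator $C$ and a scalar $|\delta|<1$, Cauchy–Schwarz gives
$$\left\|\begin{pmatrix}1&C\\0&\delta\end{pmatrix}\right\|^2\le1+\frac{\|C\|^2}{1-|\delta|^2}.$$
Using $K_0\ge1$, we conclude that
$$\|G(z)\|^2\le1+(\lambda-1+o(1))\omega^{2-2/s}+O(\epsilon\ell)=1+v+o(v).\tag{6}$$

**The line $\operatorname{Re}z=0$.** Let $x$ be a unit vector in the range of $V$, and put $x_i=P_ix$. Since $\langle x,Zx\rangle\le2\epsilon$,
$$\|x_1\|^2\le2t\epsilon,\qquad\|x_2\|^2\le2\epsilon^2\ell.\tag{7}$$
Define $\tau=\langle x_0,W^\dagger x_2\rangle/\epsilon$ and $u=\langle x_0,Hx_0\rangle/\epsilon$. The following claim shows that the lenses constrain every pair of channels.

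**Claim.** *The point $(\tau,u)$ is within distance $o(1)$ of $\mathcal K$.*

*Proof.* Let $y=Z_2^{-1}Wx_0$, $x'=x_0+x_1$ and $q=\langle x_2,Zx_2\rangle/\epsilon$. Then $\|y\|=O(\epsilon\ell)$ and
$$\langle y,Zy\rangle=\langle y,Yx_0\rangle=\epsilon u,\qquad\langle y,Zx_2\rangle=\epsilon\tau.$$
In particular, $|\tau|^2\le uq$. By Eq. 7 and $\|Y\|\le\lambda$, the numbers $\langle y,Yx_1\rangle$, $\langle y,Yy\rangle$, $\langle x_2,Yx_1\rangle$ and $\langle x_2,Yx_2\rangle$ are all $o(\epsilon)$. The relations $V^\dagger YV=0$ and $Z\pm Y\ge0$ therefore give
$$0=\langle x,Yx\rangle=\langle x',Yx'\rangle+2\epsilon\operatorname{Re}\tau+o(\epsilon),$$
$$0\le\langle x'\mp y,(Z\pm Y)(x'\mp y)\rangle=\langle x',Zx'\rangle-\epsilon u\pm\langle x',Yx'\rangle+o(\epsilon).$$
Since $\langle x',Zx'\rangle\le\epsilon(2-q)$, it follows that $q+2|\operatorname{Re}\tau|+u\le2+o(1)$. After dividing $\tau,u,q$ by a common factor $1+o(1)$, we have $0\le u\le2$ and
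$$|\tau|^2+2u|\operatorname{Re}\tau|+u^2\le u(q+2|\operatorname{Re}\tau|+u)\le2u.\qquad∎$$

On this line $|\zeta|=1$ and $F_j=\omega f_j(\zeta)+O(1)$ for $j=1,2,3$. Put $r=(F_2H+\epsilon F_3)x_0+F_1K_0^{-1}W^\dagger x_2$, so that $\|r\|=O(v\ell)$. Then
$$\|G(z)x\|^2=\langle x_0+r,K_0^\alpha(x_0+r)\rangle+\langle x_1,K_1^\alpha x_1\rangle+\lambda\omega^2\|x_2\|^2.$$
The last term is $O(v^2\ell)$. Because $1/t<Z_1\le\Lambda$ and $\Lambda^{\alpha-1}=t^{\alpha+1}$, we have $K_1^\alpha\le O(t)Z_1$. So the middle term is $O(t\epsilon)$.

For the first term, note that $1\le K_0\le3$. For $\gamma\in\{\alpha-1,\alpha\}$, the operator $K_0^\gamma-1$ is therefore bounded and satisfies $0\le K_0^\gamma-1\le O(t)Z_0$. This implies
$$\langle x_0,K_0^\alpha x_0\rangle\le1+O(t\epsilon),\qquad\|(K_0^\gamma-1)x_0\|=O(\sqrt{t\epsilon}).$$
Together with $\|x_0\|^2=1-o(1)$, the second estimate gives
$$\langle x_0,K_0^\alpha r\rangle=\epsilon(F_1\tau+F_2u+F_3)+o(v).$$
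Also $\langle r,K_0^\alpha r\rangle=O(v^2\ell^2)$. The Claim and Lemma 4.2(b) now yield
$$\|G(z)x\|^2\le1+2\epsilon\omega\operatorname{Re}\big(f_1(\zeta)\tau+f_2(\zeta)u+f_3(\zeta)\big)+o(v)\le1+2v+o(v).\tag{8}$$

Inserting Eqs. 6 and 8 into Lemma 4.4, we get
$$\tilde D^{\rm reg}_\alpha(\mathcal N\|\mathcal M)\le\Big(\frac2{\alpha-1}+1+o(1)\Big)v=\frac{1+o(1)}\kappa(\lambda-1)^\kappa(c\epsilon)^{1-\kappa}.$$
Since $c>c_*$ was arbitrary, the upper bound follows. ∎

## 5 Consequences for approximate entropy accumulation

### 5.1 Sequential processes

Let $D_{\max}^\mu$ be the max-relative entropy smoothed in purified distance $\mu\in(0,1)$, and let $g_0(\mu)=-\ln(1-\sqrt{1-\mu^2})$.

**Corollary 5.1.** *Let $\lambda\ge2$, $0<\epsilon\le\frac14$, and $(\mathcal N_k,\mathcal M_k)\in\mathcal P(\epsilon,\lambda)$ for $k=1,\dots,n$. Let $\rho$ and $\sigma$ be produced from the same initial state by applying the channels $\mathcal N_k$, respectively $\mathcal M_k$, in sequence to subsystems. Then*
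$$D^\mu_{\max}(\rho\|\sigma)\le\Big(\frac92n\epsilon+g_0(\mu)\Big)\ln\frac\lambda\epsilon.$$
*Conversely, if a bound $nz+o(n)$ holds for all such processes at some fixed $\mu$, then $z\ge\epsilon\ln\frac{\lambda-1}{e\epsilon}$.*

*Proof.* Take $\beta$ as in Theorem 3.1(a), iterate Eq. 1, and use $D_{\max}^\mu\le\tilde D_\beta+g_0(\mu)/(\beta-1)$ [Tom16, Prop. 6.5].

For the converse, feed the channels of Eq. 3 with independent copies of a block input that nearly attains $D^{\rm reg}$. The asymptotic equipartition property $\frac1kD_{\max}^\mu(\rho^{\otimes k}\|\sigma^{\otimes k})\to D(\rho\|\sigma)$ [Tom16] and Lemma 3.2 give the claim. ∎

In [MD23, Theorem 5.1], each round outputs registers of fixed sizes $|A|\ge2$ and $|B|$. Up to the base of logarithms, the entropy lost per round is
$$(\alpha-1)\ln^2(1+2|A|)+\frac1s\ln\Big(1+\delta\big((|A||B|)^{2s}-1\big)\Big)+\frac zs.\tag{9}$$
Here $\delta$ is the mixing weight, and $z$ bounds the divergence per round between the real and the mixed process. The middle term is $\Theta(\delta)$, uniformly in $\alpha$.

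With $\delta=\epsilon\le\frac14$, Corollary 5.1 allows $z=9\epsilon\ln\frac1\epsilon$. For small $\epsilon$, the choice $\alpha=1+\sqrt z$ then gives a loss of $O(\sqrt{\epsilon\ln(1/\epsilon)})$, in place of order $\epsilon^{1/24}$.

No value of $z$ valid for all $\epsilon$-close channels does better. If $\delta>\frac12$, the middle term in Eq. 9 is bounded below by a constant. Otherwise Corollary 5.1 forces $z\ge(1-\delta)\epsilon\ln\frac1{e\delta\epsilon}$, and the two outer terms sum to $\Omega(\sqrt z)$.

Marwah and Dupuis also ask about a different mixture [MD23, Sec. 5.5]. For $\mathcal M'$ at distance at most $\epsilon$ from $\mathcal N$, they consider
$$\mathcal M=(1-\delta)\mathcal M'+\delta\,\pi_{AB}\otimes(\operatorname{tr}_{AB}\circ\,\mathcal N),$$
where $\pi_{AB}$ is maximally mixed. Their estimate does not make this divergence small, but ours does. Replacing $AB$ by $\pi_{AB}$ is a uniform mixture of $(|A||B|)^2$ unitary channels, one of which is the identity. For $\delta=\epsilon\le\frac18$, the pair $(\mathcal N,\mathcal M)$ therefore lies in $\mathcal P(2\epsilon,(|A||B|)^2/\epsilon)$. Corollary 5.1 gives a rate of at most $18\epsilon\ln(|A||B|/\epsilon)$ per round, whatever the size of the memory.

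### 5.2 Limitations and open questions

The lower bound on Eq. 9 restricts that particular argument. It does not rule out better approximate entropy accumulation theorems proved in other ways.

At $\alpha=1$ we have determined the order of $\Phi_1$, but not its leading constant. Theorem 4.1 does not supply it, because its error term is not uniform as $\alpha\downarrow1$.

Finally, qubits attain the exponent $2/(\alpha+1)$ for $\lambda\ge2$, but our examples approach $c_*$ only as their dimension grows. We leave open the best constant in a fixed dimension.

## APPENDICES

## A The constant for the sharp divergence is optimal

Fix $0<b<\lambda-1$. For small $\theta$, put $p=\theta^2/b$ and $\sigma=\operatorname{diag}(1-p,p)$, and let $\rho$ be the pure state with vector $(\sqrt{1-\theta^2},\theta)$. Then $\sigma^{-1/2}\rho\sigma^{-1/2}=ww^\dagger$, where $w_0=1+O(\theta^2)$ and $w_1=\sqrt b$.

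For small $\theta$ we have $\rho\le\lambda\sigma$ and $\frac12\|\rho-\sigma\|_1\le\theta+p$. So the channels preparing these states form a pair in $\mathcal P(\epsilon,\lambda)$ for some $\theta\sim\epsilon$. Let $v=b^\kappa\theta^{1-\kappa}$, so that $v^{\alpha+1}=pb^\alpha$.

Write an optimal $K\ge ww^\dagger$ as
$$K=\begin{pmatrix}w_0^2+x&z\\\bar z&k\end{pmatrix},\qquad\text{so that}\qquad x\ge0,\quad xk\ge|w_0w_1-z|^2.$$
Jensen's inequality, applied to each diagonal entry of $K^\alpha$, gives
$$Q^\#_\alpha(\rho\|\sigma)\ge1+(1-p)(\alpha x+\Delta)+pk^\alpha-O(\theta^2),\tag{10}$$
where $\Delta=\langle0|K^\alpha|0\rangle-\langle0|K|0\rangle^\alpha\ge0$. Lemma 3.4 gives $Q^\#_\alpha\le1+O(v)$. Hence $x$ and $\Delta$ are $O(v)$, while $k$ and $\|K\|$ are $O(1/v)$.

The spectral distribution of $K$ in $|0\rangle$ has mean $1+o(1)$ and variance $|z|^2$. Taylor's formula about this mean gives
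$$\Delta\ge c_\alpha|z|^2\min(1,\|K\|^{\alpha-2})$$
for some $c_\alpha>0$. Therefore $|z|^2=O(v+v^{\alpha-1})=o(1)$, and so $xk\ge b-o(1)$. By the weighted arithmetic–geometric mean inequality,
$$\alpha x+pk^\alpha\ge(\alpha+1)\big(p(xk)^\alpha\big)^{1/(\alpha+1)}\ge(\alpha+1-o(1))v.$$
Eq. 10 now gives $D^\#_\alpha(\rho\|\sigma)\ge(1-o(1))v/\kappa$. Letting $b\uparrow\lambda-1$ proves the lower bound on $\Phi_\alpha^\#$ in Theorem 4.1. ∎

## B Proof of Lemma 4.2

Parametrise $u\in(0,2)$ by $u=1+\cos\pi\nu$ with $\nu\in(1,2)$, and define
$$g_u(\zeta)=|\sin\pi\nu|\cot(\nu\arctan\zeta)=\frac{\operatorname{cap}(u)}\zeta+O(\zeta),\qquad\operatorname{cap}(u)=\frac{|\sin\pi\nu|}\nu.$$
The function $\nu\arctan$ maps the unit disc onto the strip $|\operatorname{Re}\xi|<\nu\pi/4$. The cotangent maps this strip onto $\{w:|\arg\frac{w+i}{w-i}|<\nu\pi/2\}$, which is the exterior of the lens bounded by
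$$|w|^2-2|\operatorname{Re}w|\cot(\nu\pi/2)=1.$$
We have $-|\sin\pi\nu|\cot(\nu\pi/2)=u$ and $\sin^2\pi\nu=2u-u^2$. So $g_u$ maps the disc conformally onto the exterior of $L_u$, and it extends continuously to the circle.

Let $u_*\in(0,2)$ maximise the smooth function $\operatorname{cap}$, and let $\nu_*$ be the corresponding parameter. Then $\operatorname{cap}(u_*)=c_*$ and $\operatorname{cap}'(u_*)=0$.

**Part (a).** The Fejér means of $g_{u_*}$ on the circle take values in $L_{u_*}$, by convexity. They are Laurent polynomials with lowest term $(1-\frac1N)c_*\zeta^{-1}$. Take $N$ large and scale down, which is allowed because $0\in L_{u_*}$.

**Part (b).** Define
$$a(\zeta)=-\frac{c_*}{\zeta g_{u_*}'(\zeta)}=\frac{(1+\zeta^2)\sin^2(\nu_*\arctan\zeta)}{\nu_*^2\,\zeta}=\zeta+O(\zeta^3).$$
On the disc, $|a(\zeta)|=O(|1+\zeta^2|^{1-\nu_*})$. Since $\nu_*<2$, the function $a$ lies in the Hardy space $H^1$.

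For $\zeta\ne\pm i$ on the circle, put
$$h(\zeta,u)=\max_{\tau\in L_u}\operatorname{Re}(a(\zeta)\tau).$$
The product $ag_u$ lies in $H^1$ and equals $\operatorname{cap}(u)$ at $0$. Hence the mean of $h(\cdot,u)$ over the circle is at least $\operatorname{cap}(u)$.

Equality holds at $u_*$. Indeed, $\overline{a(\zeta)}$ is a positive multiple of $-\zeta g_{u_*}'(\zeta)$, which is an outward normal to $L_{u_*}$ at $g_{u_*}(\zeta)$. The maximum defining $h(\zeta,u_*)$ is therefore attained at that point.

Because $\mathcal K$ is convex, $h(\zeta,\cdot)$ is concave on $[0,2]$. It is also bounded in modulus by $|a(\zeta)|$. Its right derivative $m(\zeta)$ at $u_*$ is thus $O(|a(\zeta)|)$, hence integrable, and
$$h(\zeta,u)\le h(\zeta,u_*)+m(\zeta)(u-u_*).$$
Taking means gives $\operatorname{cap}(u)\le c_*+\bar m\,(u-u_*)$ on $(0,2)$, where $\bar m$ is the mean of $m$. This forces $\bar m=\operatorname{cap}'(u_*)=0$.

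For all $(\tau,u)\in\mathcal K$ we have now shown that
$$\operatorname{Re}(a(\zeta)\tau)-m(\zeta)u+\big[m(\zeta)u_*+c_*-h(\zeta,u_*)\big]\le c_*.$$
Both $m$ and the bracket are real integrable functions of mean zero. Convolve this inequality with the $N$th Fejér kernel and divide by $1-\frac1N$. The function $a$ becomes a polynomial $f_1=\zeta+O(\zeta^2)$. The function $-m$ and the bracket become real trigonometric polynomials of mean zero, that is, real parts of polynomials $f_2,f_3$ vanishing at $0$. The right-hand side becomes $c_*/(1-\frac1N)$, which is at most $c$ for large $N$. ∎

## References

[Aci01] A. Acín. Statistical distinguishability between unitary operations. *Phys. Rev. Lett.* 87, 177901, 2001.

[Arv69] W. Arveson. Subalgebras of C\*-algebras. *Acta Math.* 123, 1969.

[Aud14] K. Audenaert. Quantum skew divergence. *J. Math. Phys.* 55, 112202, 2014.

[Bei13] S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.* 54, 122202, 2013.

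[Bin19] O. Binette. A note on reverse Pinsker inequalities. arXiv:1805.05135.

[FF21] H. Fawzi and O. Fawzi. Defining quantum divergences via convex optimization. *Quantum* 5, 387, 2021.

[FFRS20] K. Fang, O. Fawzi, R. Renner and D. Sutter. Chain rule for the quantum relative entropy. *Phys. Rev. Lett.* 124, 100501, 2020.

[Han80] F. Hansen. An operator inequality. *Math. Ann.* 246, 1980.

[HT24] C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. arXiv:2306.12343.

[Jon26] M. Jones. Continuity of certain quantum channel divergences. arXiv:2610.16270.

[LBR25] D. Lanier, J. Béguinot and O. Rioul. From classical to quantum: explicit classical distributions achieving maximal quantum $f$-divergence. arXiv:2501.14340.

[MD23] A. Marwah and F. Dupuis. Smooth min-entropy lower bounds for approximation chains. arXiv:2308.11736.

[SS26] L. Schmitt and D. Sutter. The regularized channel Rényi divergence is continuous. arXiv:2609.29885.

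[SV16] I. Sason and S. Verdú. $f$-divergence inequalities. arXiv:1508.00335.

[Tom16] M. Tomamichel. *Quantum Information Processing with Finite Resources*. Springer, 2016.

[Wat09] J. Watrous. Semidefinite programs for completely bounded norms. *Theory of Computing* 5, 2009.

[WY26] J. Wang and Y. Yang. Continuity of regularized channel Rényi divergences. arXiv:2609.28635.

[XF26] Y. Xu and K. Fang. Finite attainment and efficient computation of regularized quantum channel relative entropy. arXiv:2611.02425.
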